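# The exact minimax estimator over an RKHS ball is spectrally truncated

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discarding the small eigenvalues of the kernel matrix is known to lower the worst-case risk of kernel ridge regression over the unit ball of the reproducing kernel Hilbert space (RKHS). We show that this free lunch is a property of the estimation problem itself. Under Gaussian noise, for every kernel, design and sample size, the minimax estimator among *all* estimators is unique, and it ignores every eigendirection whose eigenvalue lies below a threshold. Any procedure that uses one of these directions is strictly worse. In particular, at every positive noise level, Pinsker's infinite-dimensional problem has an exactly finite-dimensional solution. Although the minimax estimator is nonlinear and has no known closed form, we give explicit two-sided bounds on its threshold. For the Gaussian kernel spectrum, they determine the number of retained directions up to an additive constant. For prediction under log loss, and for the mean-squared error averaged over a window of sample sizes, they place the threshold at the statistical dimension for every spectrum. For Sobolev-$\alpha$ kernels, this gives the exact order $n^{1/(2\alpha+1)}$ for the rank. For Sobolev kernels and the unaveraged error, our upper and lower bounds on the rank differ by a factor $n^{1/(2\alpha+1)^2}$.

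## 1 Introduction

Consider fixed-design regression with Gaussian noise,
$$
y_i=f^*(x_i)+w_i,\quad i=1,\dots,n,\qquad w\sim N(0,\sigma^2I_n), \tag{1}
$$
where $f^*$ lies in the unit ball $\mathbb B_{\mathcal H}$ of an RKHS with kernel $\mathbb K$. The standard estimator, kernel ridge regression (KRR), uses the entire spectrum $\mu_1\ge\dots\ge\mu_n$ of the matrix $K=\frac1n(\mathbb K(x_i,x_j))$. Low-rank approximations of $K$ were introduced to save computation, and much of their theory shows that they preserve the minimax rate [2–5].

Amini [1] showed that an approximation can do better than preserve the rate. If the eigenvalues of $K$ beyond a suitable index are set to zero, the maximum risk of KRR over $\mathbb B_{\mathcal H}$ strictly decreases, in finite samples. Further comparisons between truncation and other spectral filters appear in [6–8]. These results concern linear estimators. They leave open whether truncation merely repairs a defect of such estimators, or whether the discarded directions are useless to every procedure.

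For linear procedures the answer is classical: the minimax filter of Pinsker [9] and Speckman [10] has a cutoff. Its maximum risk is within a factor $1.25$ of the minimax risk [11], and the ratio tends to one as the noise vanishes [9, 12]. But this filter is not minimax at any positive noise level, and approximate optimality does not tell us which directions the exact solution uses. The exact solution is a posterior mean under an unknown least favorable prior. It has been identified for small intervals and balls [13–15], and boundary concentration of the prior has been studied for small convex sets [16]. We know of no earlier result on its rank over an ellipsoid. The closest observation is that of Mattingly et al. [17], who found numerically that priors maximizing mutual information concentrate on low-dimensional edges of a model.

In this paper, we prove that the exact minimax estimator is spectrally truncated. It reads and fits precisely the eigendirections above a threshold. Consequently, $K$ and its truncation have the same minimax risk and the same minimax estimator, with no remainder term.

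We then locate the threshold. Let $d$ be the first index with $\mu_{d+1}\le\sigma^2d/(4n)$, a version of the statistical dimension of [5]. At least $d$ directions are always retained. For predicting an independent copy of $y$ under log loss, the threshold lies between $\mu_{3d+2}/2$ and $\mu_d$, whatever the spectrum. For squared error, we obtain an upper bound on the rank that is asymptotically exact under exponential eigendecay. Under polynomial eigendecay, it does not match our lower bound unless the error is averaged over a window of sample sizes. Any window of fixed relative width suffices.

The proof never computes the least favorable prior. Each point of its support maximizes the risk, and therefore carries a Lagrange multiplier for the norm constraint. We show that the smallest multiplier is the threshold, and we bound it using second-order optimality. This bound must hold at every support point, since an atom of arbitrarily small mass can raise the rank.

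## 2 Preliminaries

Write $K=U\operatorname{diag}(\mu_j)U^T$, let $U_r$ hold the first $r$ columns of $U$, and put $\gamma=\sigma^2/n$. As in [1], we take $K$ to be invertible and measure errors in the norm $\|f\|_n^2=\frac1n\sum_if(x_i)^2$. We set $\mu_j=0$ for $j>n$.

Only values at the design points matter, so we identify each function with its minimum-norm interpolant. In the coordinates $\theta=U^T(f(x_i))_i/\sigma$, we have $\|f\|_n^2=\gamma\|\theta\|^2$, and $\mathbb B_{\mathcal H}$ becomes
$$
\Theta=\{\theta\in\mathbb R^n:\theta^TA\theta\le1\},\qquad A=\operatorname{diag}(a_j),\quad a_j=\gamma/\mu_j .
$$
The section $\Theta_r=\{\theta\in\Theta:\theta_j=0\text{ for }j>r\}$ is the unit ball associated with the rank-$r$ truncation of $K$.

### 2.1 Risks

Fix $\rho\ge0$. Let $t$ be uniform on $[1,1+\rho]$, with $t=1$ if $\rho=0$. Replace the noise variance in (1) by $\sigma^2/t$, and reveal $t$ to the statistician. This corresponds to an effective sample size $tn$. Define
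$$
\mathrm{MSE}_\rho(\hat f,f^*)=\mathbb E\|\hat f-f^*\|_n^2,\qquad
M_\rho=\inf_{\hat f}\sup_{f^*\in\mathbb B_{\mathcal H}}\mathrm{MSE}_\rho(\hat f,f^*),
$$
where the infimum is over all measurable functions of $(y,t)$. Estimators that agree almost everywhere are identified. The risk $\mathrm{MSE}_0$ is the one studied in [1]. The case $\rho>0$ also governs prediction under log loss (Section 3.2).

In our coordinates, the observation is $z=tU^Ty/\sigma=t\theta+\sqrt t\,\xi$ with $\xi\sim N(0,I_n)$.

### 2.2 Least favorable priors

For a compactly supported prior $\pi$, let
$$
\ell_t(z)=\log\int e^{z^T\theta'-t\|\theta'\|^2/2}\,\pi(d\theta'),\qquad \delta=\nabla\ell_t(z),\qquad C=C_t=\nabla^2\ell_t(z).
$$
Then $\delta$ and $C$ are the posterior mean and covariance. All derivatives of $\delta$ in $z$ are bounded, which justifies the differentiations under the expectation below. We write
$$
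F(\theta)=\mathbb E_\theta\|\theta-\delta\|^2
$$
for the risk of $\delta$, a smooth function on $\mathbb R^n$. The expectation $\mathbb E_\pi$ also averages over $\theta\sim\pi$.

The next lemma is standard decision theory [18]. A proof is included in Appendix A.

**Lemma 1.** *On any nonempty compact parameter set in $\mathbb R^n$, a unique prior $\pi$ maximizes the Bayes risk. If $R$ is this maximum, then $F\le R$ on the parameter set, with equality on the support of $\pi$. Every estimator $\hat\theta$ satisfies*
$$
\sup_\theta\mathbb E_\theta\|\hat\theta-\theta\|^2\ge R+\mathbb E_\pi\|\hat\theta-\delta\|^2, \tag{2}
$$
*so $\delta$ is the unique minimax estimator. If the parameter set is invariant under coordinate sign changes, so are $\pi$ and $F$.*

We denote the least favorable prior on $\Theta$ by $\pi_\rho$, and the corresponding minimax estimator of $f^*$ by $\hat f_\rho$.

## 3 Main results

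**Definition 1.** An estimator is *$r$-truncated* if it depends on $y$ only through $U_r^Ty$ and its vector of fitted values lies in the range of $U_r$.

The truncated KRR of [1] is an example, but the definition allows arbitrary nonlinear dependence on the retained coordinates.

Our bounds involve the following functions of the spectrum. Let
$$
d=\min\Big\{r\ge1:\mu_{r+1}\le\frac{\gamma r}4\Big\},\qquad
L=\inf_{\tau>0}\Big\{\tau+\sum_{j=1}^n\big(1-\sqrt{\tau a_j}\big)_+^2\Big\}.
$$
The quantity $\gamma L$ is Pinsker's linear minimax risk. Taking $\tau=d/4$ shows that $L\le5d/4$. For $\kappa\ge0$, let
$$
Q(\kappa)=\sum_{j=1}^ng_j(\kappa)-\max_{j\le n}g_j(\kappa),\qquad
g_j(\kappa)=\frac\gamma{\mu_j}\Big(1-\frac\kappa{\mu_j}\Big)_+ .
$$
The function $Q$ is nonincreasing. Finally, put
$$
B_0=2+3L\le 2+4d,\qquad B_\rho=\frac{(1+\rho)^2}{\rho}\quad\text{for }\rho>0 .
$$

**Theorem 1.** *For every $\rho\ge0$, there is a threshold $\kappa_\rho\ge0$ such that the following hold with $r_\rho=\#\{j:\mu_j>\kappa_\rho\}$.*

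*(a) The minimax estimator $\hat f_\rho$ is $r$-truncated if and only if $r\ge r_\rho$. The prior $\pi_\rho$ is supported on $\Theta_r$ if and only if $r\ge r_\rho$.*

*(b) If $r_\rho<n$, every function in the support of $\pi_\rho$ has Hilbert norm exactly one.*

*(c) We have*
$$
r_\rho\ge d\qquad\text{and}\qquad Q(\kappa_\rho)\le B_\rho . \tag{3}
$$
*In particular, for any $k<l\le n$,*
$$
(l-k)\,\frac{\gamma}{\mu_k}>2B_\rho\quad\Longrightarrow\quad\frac{\mu_l}2<\kappa_\rho<\mu_d . \tag{4}
$$

The theorem assumes nothing about the eigenvectors or the decay of the spectrum. The size of the matrix enters (4) only through the noise level $\gamma$.

### 3.1 A free lunch for every estimator

**Corollary 1.** *Fix $\rho\ge0$.*

*(a) Every estimator that is not $r_\rho$-truncated has strictly larger maximum risk than $\hat f_\rho$.*

*(b) The minimax risk over $\Theta_r$ equals that over $\Theta$ if and only if $r\ge r_\rho$.*

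*(c) The minimax estimator and its maximum risk are unchanged if the eigenvalues with index $j>r_\rho$ are replaced by arbitrary numbers in $[0,\mu_{r_\rho+1}]$.*

Part (a) applies equally to nonlinear methods, such as norm-constrained least squares or KRR with a data-driven penalty. Inequality (2) quantifies the loss. For example, the maximum $\mathrm{MSE}_0$ of KRR with penalty $\lambda$ is at least
$$
M_0+\gamma\sum_{j>r_0}\Big(\frac{\mu_j}{\mu_j+\lambda}\Big)^2 .
$$

Since the tail of the spectrum plays no role, it may be infinitely long.

**Corollary 2.** *Let $\mu_j>0$ decrease to zero and let $\gamma>0$. Suppose we observe $Y_j=\vartheta_j+\sqrt\gamma\,\xi_j$ for $j\in\mathbb N$, with independent standard normal $\xi_j$ and $\sum_j\vartheta_j^2/\mu_j\le1$. Under squared $\ell^2$ loss, the minimax estimator is unique. For some finite $r$, it depends only on $Y_1,\dots,Y_r$ and estimates all later coordinates by zero.*

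Thus the exact minimax problem for a Sobolev ball in white noise is finite-dimensional at each noise level.

### 3.2 Prediction under log loss

Let $y'$ be an independent response vector at the same covariates, with noise variance $\sigma^2/\rho$, and let $p_{f^*}$ be its density. Given $y$ from (1), a predictive density $q(y'\mid y)$ has risk
$$
\mathbb E\log\frac{p_{f^*}(y')}{q(y'\mid y)} .
$$
This is the excess test log loss commonly used to assess Gaussian process regression. Its minimax asymptotics over ellipsoids were obtained in [20].

**Corollary 3.** *For $\rho>0$, the unique minimax predictive density over $\mathbb B_{\mathcal H}$ is the Bayes predictive density of $\pi_\rho$. It depends on $y$ only through $U_{r_\rho}^Ty$, and it models the remaining $n-r_\rho$ eigencoordinates of $y'$ as pure noise.*

For $\rho=1$ we have $B_1=4$. Since $\gamma/\mu_{d+1}\ge4/d$, implication (4) gives
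$$
\tfrac12\mu_{3d+2}<\kappa_1<\mu_d \tag{5}
$$
for every kernel matrix with $3d+2\le n$.

### 3.3 Statistical dimension and rates

In the next result, $\sigma$ is fixed and the constants in the eigenvalue assumptions do not depend on $n$.

**Corollary 4.**

*(a) Suppose that $\mu_{mj}\le\mu_j/2$ for some integer $m$ and all $j$. Then $d\le r_\rho\le m\,(d+2+B_\rho d/2)$. In particular, $r_\rho\asymp d$ for each fixed $\rho>0$.*

*(b) If $\mu_j\asymp e^{-cj\log j}$, the Gaussian kernel profile used in [1], then $r_\rho=d+O(1)$ for each fixed $\rho\ge0$. If $\mu_j\asymp e^{-cj^\beta}$ with $\beta>0$, then $r_\rho/d\to1$.*

*(c) If $\mu_j\asymp j^{-2\alpha}$, then $d\asymp n^{1/(2\alpha+1)}$ and $d\le r_\rho\lesssim d\,B_\rho^{1/(2\alpha+1)}$. Hence*
$$
r_\rho\asymp n^{\frac1{2\alpha+1}}\quad\text{for fixed }\rho>0,\qquad
n^{\frac1{2\alpha+1}}\lesssim r_0\lesssim n^{\frac1{2\alpha+1}+\frac1{(2\alpha+1)^2}} .
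$$

The statistical dimension is known to be a sufficient rank for attaining the minimax rate [5]. In the cases where our bounds match, it is also the order of the rank of the exactly optimal procedure. We do not know whether $r_0\asymp d$ in part (c).

Some decay is needed to turn a bound on the threshold into a bound on the rank. Take $\mu_1=4\gamma$ and $0<\mu_2=\dots=\mu_n\le\gamma/4$, so that $d=1$ and $L\le5/4$. If $r_0=1$, Theorem 1(b) and symmetry would force $\pi_0$ to be uniform on the two points $(\pm2,0,\dots,0)$. We would then have
$$
F(0)=4\,\mathbb E\tanh^2(2\xi_1)\ge4\tanh^2(1)\,\mathbb P(|\xi_1|\ge1/2)>5/4,
$$
which contradicts minimaxity. A threshold cannot separate equal eigenvalues, so $r_0=n$. Pinsker's filter has rank one here when $\mu_2$ is small enough. The exact cutoff therefore cannot be read off from the linear theory.

### 3.4 Is compactness enough?

One might expect a minimax estimator to ignore any direction in which the parameter set is sufficiently thin. This is false, and Hilbert balls are the borderline case among weighted $\ell^p$ balls. Call coordinate $j$ *active* if the least favorable prior gives positive probability to $\{\theta_j\ne0\}$.

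**Proposition 1.** *Let $\rho=0$ and replace $\Theta$ by $\{\theta:\sum_j|\theta_j/m_j|^p\le1\}$, where $m_1\ge\dots\ge m_n>0$.*

*(a) If $2<p<\infty$, every coordinate is active.*

*(b) If $0<p\le2$ and $(2+5m_1^2)m_k^2\le1/2$, then no coordinate $j$ with $m_j^2<m_k^2/3$ is active.*

## 4 Examples

**A Sobolev kernel.** Take $\mathbb K(x,x')=\min(x,x')$ with $n=200$ and $\sigma=2$, as in the simulations of [1], and let $x_i=i/n$. The eigenvalues are explicit, and $a_j=3200\sin^2((2j-1)\pi/802)$:

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $a_j$ | 0.049 | 0.442 | 1.227 | 2.405 | 3.976 | 5.938 | 8.291 | 11.035 |

Here $d=3$. The choice $\tau=0.54$ gives $L<1.54$, so $B_0<6.7$, whereas $Q(\mu_8)>8$. By (3),
$$
3\le r_0\le7 .
$$
The minimax estimator thus discards at least 193 of the 200 eigendirections. For comparison, [1] reports a truncation level of 3 for KRR.

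**A closed form.** Suppose that $m^2:=\mu_1/\gamma\le1/4$ and $\mu_2\le\frac7{16}\mu_1$. For $\rho=0$, the minimax estimator is
$$
\delta(z)=(m\tanh(mz_1),0,\dots,0).
$$
This is the posterior mean for the uniform prior on $(\pm m,0,\dots,0)$. We verify minimaxity by the convexity argument familiar from small parameter spaces [13, 16].

Let $\varphi(\theta_1)$ be the risk of the first coordinate. Since $0\le\delta_1'\le m^2$ and $|\delta_1''|\le m^3$, we have $\varphi''/2\ge(1-m^2)^2-2m^4\ge7/16$ on $[-m,m]$. On $\Theta$,
$$
F(\theta)\le\varphi(\theta_1)+(\mu_2/\mu_1)(m^2-\theta_1^2).
$$
The right side is even and convex in $\theta_1$. It is therefore at most $\varphi(m)$, which is the Bayes risk.

## 5 Proof of the main result

We prove Theorem 1 here. The other proofs are in the appendices.

Fix $\rho$, and let $\pi=\pi_\rho$ with support $S$. Write $\langle\cdot\rangle$ for the average over a posterior draw $\theta'$, and set
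$$
e=\theta-\delta,\qquad e'=\theta'-\delta,\qquad H=\tfrac12\nabla^2F .
$$
With $t$ and $\xi$ fixed, the Jacobian of $e$ with respect to $\theta$ is $I-tC$. Hence
$$
\tfrac12\nabla F(\theta)=\mathbb E_\theta[(I-tC)e]. \tag{6}
$$
Every posterior is supported on the convex set $\Theta$, so
$$
\operatorname{tr}(AC)\le1,\qquad e'^TAe'\le4 . \tag{7}
$$

In a direction that the estimator ignores, $H$ equals one. The following lemma limits the total amount by which the posterior mean can reduce this curvature.

**Lemma 2.** *For every $\theta\in\Theta$, there is a matrix $G\succeq0$ with $H(\theta)\succeq I-G$ and $\operatorname{tr}(AG)\le B_\rho$.*

*Proof.* *The case $\rho>0$.* For fixed $t>0$, define
$$
D_t(\theta)=\tfrac t2\|\theta\|^2-\mathbb E\,\ell_t(t\theta+\sqrt t\,\xi).
$$
We have $\partial_t\ell_t=-\frac12\langle\|\theta'\|^2\rangle=-\frac12(\operatorname{tr}C+\|\delta\|^2)$. Gaussian integration by parts gives
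$$
\frac d{dt}\,\mathbb E\,\ell_t(t\theta+\sqrt t\,\xi)
=\mathbb E\Big[\partial_t\ell_t+\theta^T\delta+\tfrac12\operatorname{tr}C\Big]
=\mathbb E\Big[\theta^T\delta-\tfrac12\|\delta\|^2\Big].
$$
Thus $\partial_tD_t(\theta)=\frac12\mathbb E_\theta[\|e\|^2\mid t]$, and
$$
F=\frac2\rho\,(D_{1+\rho}-D_1). \tag{8}
$$
This is the known link between predictive and quadratic risk [19].

Let $\bar C_t=\mathbb E\,C_t(t\theta+\sqrt t\,\xi)\succeq0$. Since $\nabla^2D_t=tI-t^2\bar C_t$, identity (8) yields
$$
H=I-\frac{(1+\rho)^2}\rho\,\bar C_{1+\rho}+\frac1\rho\,\bar C_1 .
$$
Take $G=B_\rho\bar C_{1+\rho}$ and apply (7).

*The case $\rho=0$.* The third derivatives of $\ell_1$ are the third central moments of the posterior. Differentiating (6) therefore gives
$$
H=\mathbb E_\theta\Big[(I-C)^2-\big\langle(e^Te')\,e'e'^T\big\rangle\Big].
$$
It follows that $H\succeq I-G$ for
$$
G=\mathbb E_\theta\Big[2C+\big\langle(e^Te')_+\,e'e'^T\big\rangle\Big]\succeq0 .
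$$
Because $\langle e'\rangle=0$,
$$
\langle(e^Te')_+\rangle=\tfrac12\langle|e^Te'|\rangle\le\tfrac12\|e\|\sqrt{\operatorname{tr}C}.
$$
By (7) and the Cauchy–Schwarz inequality,
$$
\operatorname{tr}(AG)\le2+2\sqrt{F(\theta)\,\mathbb E_\theta\operatorname{tr}C}. \tag{9}
$$

We bound the two factors under the root. Fix $\tau>0$ and let $s_j=(1-\sqrt{\tau a_j})_+$. Since $(1-s_j)^2\le\tau a_j$, the estimator $(s_jz_j)_j$ has risk at most $\tau+\sum_js_j^2$ on $\Theta$. As $\delta$ is minimax, $F(\theta)\le L$.

Next, let $c_j=\mathbb E_\theta C_{jj}\ge0$. Integration by parts gives $c_j=-\mathbb E_\theta[\xi_je_j]$, so $\sum_jc_j^2\le F(\theta)\le L$. Also, $\sum_ja_jc_j\le1$ by (7). Using $1\le\tau a_j+2s_j$, we obtain
$$
\mathbb E_\theta\operatorname{tr}C=\sum_jc_j\le\tau+2\sum_js_jc_j\le\tau+\sum_js_j^2+L .
$$
The infimum over $\tau$ gives $\mathbb E_\theta\operatorname{tr}C\le2L$. Hence (9) is at most $2+2\sqrt2\,L\le B_0$. ∎

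*Proof of Theorem 1.*

*The multipliers.* By Lemma 1, every $\theta\in S$ maximizes $F$ over $\Theta$. Define $\tau(\theta)=\frac12\theta^T\nabla F(\theta)$. We claim that, for $\theta\in S$,
$$
\tau(\theta)\ge0,\qquad\tfrac12\nabla F(\theta)=\tau(\theta)A\theta, \tag{10}
$$
and
$$
x^TH(\theta)x\le\tau(\theta)\,x^TAx\qquad\text{whenever }x^TA\theta=0 . \tag{11}
$$
At an interior point, $\nabla F=0$ and $H\preceq0$, so both claims hold with $\tau(\theta)=0$. At a boundary point, (10) is the Lagrange condition. For (11), consider the curve
$$
s\mapsto\frac{\theta+sx}{\sqrt{1+s^2x^TAx}},
$$
which stays in $\Theta$. The second derivative of $F$ along it at $s=0$ is $2x^THx-2\tau(\theta)x^TAx$, and this must be nonpositive.

The function $\tau$ is continuous on the compact set $S$. Define
$$
\tau_*=\min_{\theta\in S}\tau(\theta),\qquad\kappa_\rho=\gamma\tau_* .
$$

*Identifying the active coordinates.* Under $\mathbb E_\pi$, the conditional law of $\theta$ given $(z,t)$ is the posterior. Thus $\mathbb E_\pi[e\,\theta^T\mid z,t]=C$. Multiply the $j$th coordinate of (6) by $\theta_j$, integrate against $\pi$, and use (10). This gives
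$$
a_j\,\mathbb E_\pi[\tau(\theta)\theta_j^2]=\tfrac12\mathbb E_\pi[\theta_j\,\partial_jF(\theta)]=\mathbb E_\pi\big[(C-tC^2)_{jj}\big]. \tag{12}
$$

Suppose that $j$ is active. By sign symmetry, $\theta_j$ is nonconstant under $\pi$. Each posterior is equivalent to $\pi$, so $C_{jj}>0$ everywhere. Since $(C^2)_{jj}\ge C_{jj}^2$ and $\mathbb E_\pi C_{jj}\le\mathbb E_\pi\theta_j^2$, the right side of (12) is strictly less than $\mathbb E_\pi\theta_j^2$. Therefore $a_j\tau_*<1$, that is, $\mu_j>\kappa_\rho$.

Suppose instead that $j$ is inactive. Then $\theta_j=0$ on $S$, and $\ell_t$ does not depend on $z_j$. Consequently $\delta_j=0$, and $F$ is the sum of $\theta_j^2$ and a function of the other coordinates. In particular, $H_{jj}=1$. At every $\theta\in S$, we may take $x$ in (11) to be the $j$th basis vector, which gives $1\le a_j\tau(\theta)$. Hence $\mu_j\le\kappa_\rho$.

The active coordinates are thus exactly $1,\dots,r_\rho$. So $\pi$ is supported on $\Theta_{r_\rho}$ and on no smaller section, and $\delta$ is $r_\rho$-truncated. For active $j$, we have $\partial\delta_j/\partial z_j=C_{jj}>0$, so $\delta$ is not truncated at any lower level. This proves (a).

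If $r_\rho<n$, then $\tau_*\ge1/a_n>0$, so $S$ contains no interior point of $\Theta$. This proves (b). It also rules out $r_\rho=0$, in which case $S$ would be $\{0\}$.

*The lower bound on the rank.* The matrix $C$ has rank at most $r_\rho$, and $c-tc^2\le1/4$ for all $c$ when $t\ge1$. Summing the second equality in (12) over $j$ gives
$$
\tau_*\le\mathbb E_\pi\tau(\theta)=\mathbb E_\pi\operatorname{tr}(C-tC^2)\le r_\rho/4 .
$$
Hence $\mu_{r_\rho+1}\le\kappa_\rho\le\gamma r_\rho/4$, and so $r_\rho\ge d$.

*The lower bound on the threshold.* Choose $\theta\in S$ with $\tau(\theta)=\tau_*$, and let $G$ be given by Lemma 2 at this point. Let $\mathcal V$ consist of the vectors $v$ supported on the first $r_\rho$ coordinates that satisfy $v^TA^{3/2}\theta=0$. Applying (11) to $x=A^{1/2}v$ gives
$$
v^T(A-\tau_*A^2)v\le v^TA^{1/2}GA^{1/2}v,\qquad v\in\mathcal V . \tag{13}
$$
On the first $r_\rho$ coordinates, $A-\tau_*A^2$ is diagonal with entries $g_j(\kappa_\rho)>0$. For the other coordinates, $g_j(\kappa_\rho)=0$.

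Sum (13) over an orthonormal basis of $\mathcal V$. Since $\mathcal V$ has codimension at most one in $\mathbb R^{r_\rho}$, the left side is at least $\sum_jg_j(\kappa_\rho)-\max_jg_j(\kappa_\rho)$. Since $G\succeq0$, the right side is at most $\operatorname{tr}(AG)$. Thus $Q(\kappa_\rho)\le B_\rho$.

Finally, suppose that $\kappa_\rho\le\mu_l/2$. Then $g_j(\kappa_\rho)\ge\gamma/(2\mu_k)$ for the $l-k+1$ indices $k\le j\le l$. Hence $Q(\kappa_\rho)\ge(l-k)\gamma/(2\mu_k)$, which contradicts (3) under the hypothesis of (4). The inequality $\kappa_\rho<\mu_d$ restates $r_\rho\ge d$. ∎

## A Remaining proofs

*Proof of Lemma 1.* The Bayes risk is an infimum of integrated risks over estimators with values in the convex hull of the parameter set. Each such estimator has a continuous risk function. The Bayes risk is therefore weakly upper semicontinuous in the prior, and it attains its maximum $R$ at some $\pi$.

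Fix a parameter $\theta$. Mix $\pi$ with a point mass at $\theta$ of weight $s\in(0,1)$, and let $F_s$ be the risk of the resulting posterior mean. Then
$$
R\ge(1-s)\int F_s\,d\pi+sF_s(\theta)\ge(1-s)R+sF_s(\theta).
$$
Thus $F_s(\theta)\le R$, and bounded convergence as $s\to0$ gives $F(\theta)\le R$. Since $F$ is continuous and $\int F\,d\pi=R$, equality holds on the support. Inequality (2) follows from
$$
\mathbb E_\pi\|\hat\theta-\theta\|^2=R+\mathbb E_\pi\|\hat\theta-\delta\|^2 .
$$

Any two maximizing priors have minimax posterior means, which agree almost everywhere by (2). For some $t$, their functions $\ell_t$ therefore differ by a constant. Uniqueness of Laplace transforms shows that the priors are proportional, hence equal. Sign invariance follows from uniqueness. ∎

*Proof of Corollary 1.* Part (a) follows from Theorem 1(a) and uniqueness of the minimax estimator.

For (b), the two minimax risks agree exactly when some prior on $\Theta_r$ is least favorable on $\Theta$. By uniqueness, this means that $\pi_\rho$ is supported on $\Theta_r$.

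For (c), let $r=r_\rho<n$, and interpret a zero eigenvalue as the constraint $\theta_j=0$. We have
$$
F(\theta)=F(\theta_1,\dots,\theta_r,0,\dots,0)+\sum_{j>r}\theta_j^2 .
$$
If $\theta$ lies in the modified ellipsoid, then
$$
\Big(\theta_1,\dots,\theta_r,\big(\textstyle\sum_{j>r}\theta_j^2\big)^{1/2},0,\dots,0\Big)
$$
lies in $\Theta$ and has the same risk. So $F\le R$ on the modified ellipsoid. That ellipsoid still contains the support of $\pi_\rho$, so (2) still holds. ∎

*Proof of Corollary 2.* Keep $\gamma$ fixed and restrict the model to its first $N$ coordinates. The proof of Theorem 1 uses only the numbers $a_j=\gamma/\mu_j$, so it applies to this model. The quantity $d$, and hence $B_0$, is bounded uniformly in $N$.

Apply (4) with $k=1$ and a sufficiently large fixed $l$. The threshold exceeds $\mu_l/2$ for all $N\ge l$. Choosing $N$ with $\mu_N\le\mu_l/2$ gives $r_0<N$.

The argument for Corollary 1(c) does not depend on the number of tail coordinates. Hence the risk of this $r_0$-truncated posterior mean is at most its Bayes risk on the entire infinite ellipsoid. Inequality (2) gives minimaxity and uniqueness, since the laws of $Y$ for $\vartheta\in\ell^2$ are mutually equivalent. ∎

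*Proof of Corollary 3.* Let $z=U^Ty/\sigma$ and $z'=\rho U^Ty'/\sigma$. Then $z+z'\sim N((1+\rho)\theta,(1+\rho)I)$. Relative to the pure-noise density $p_0$, the true density and the Bayes predictive density $q_\rho$ of $\pi_\rho$ satisfy
$$
\log\frac{p_{f^*}}{p_0}=\theta^Tz'-\frac\rho2\|\theta\|^2,\qquad
\log\frac{q_\rho}{p_0}=\ell_{1+\rho}(z+z')-\ell_1(z).
$$
By (8), the risk of $q_\rho$ is $D_{1+\rho}(\theta)-D_1(\theta)=\rho F(\theta)/2$. By Lemma 1, its maximum equals its $\pi_\rho$-average.

For any other $q$, the average risk is larger by $\mathbb E_{\pi_\rho}\log(q_\rho/q)$, which is positive unless $q=q_\rho$ almost everywhere. Thus $q_\rho$ is uniquely minimax. By Theorem 1(a), the ratio $q_\rho/p_0$ involves only the first $r_\rho$ coordinates of $z$ and $z'$. ∎

*Proof of Proposition 1.* (a) Suppose that $k$ is inactive, and let $\theta$ be a support point. For small $x$, multiply $\theta$ by $(1-|x/m_k|^p)^{1/p}$ and set its $k$th coordinate to $x$. The resulting point is feasible and has risk $R+x^2+O(|x|^p)$. This exceeds $R$ for small $x\ne0$, contradicting Lemma 1.

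(b) The parameter set lies in the Euclidean ball of radius $m_1$. Therefore $C_{ii}\le m_i^2$, $(C^2)_{ii}\le m_1^2m_i^2$ and $|e^Te'|\le4m_1^2$. The formula for $H$ in the proof of Lemma 2 gives
$$
|H_{ii}-1|\le(2+5m_1^2)m_i^2\le\tfrac12,\qquad i\in\{j,k\},
$$
throughout the parameter set. Since $F$ is even in each coordinate, its derivative with respect to $\theta_i^2$ lies in $[\frac12,\frac32]$ for these two indices.

Suppose that a support point has $\theta_j\ne0$. Setting $\theta_j$ to zero lowers the risk by at most $\frac32\theta_j^2$. We may then increase $|\theta_k|^p$ by $|m_k\theta_j/m_j|^p$ and remain feasible. Since $p\le2$, this increases $\theta_k^2$ by at least $m_k^2\theta_j^2/m_j^2>3\theta_j^2$. The net change in risk is positive, a contradiction. ∎

## B Rate calculations

We prove Corollary 4. The lower bound $r_\rho\ge d$ is part of Theorem 1. For the upper bounds, we choose $k<l$ satisfying the hypothesis of (4) and conclude that $\mu_{r_\rho}>\mu_l/2$. If the chosen $l$ exceeds $n$, the trivial bound $r_\rho\le n<l$ suffices. We use throughout that
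$$
\frac\gamma{\mu_k}\ge\frac4d\cdot\frac{\mu_{d+1}}{\mu_k},\qquad d<k\le n. \tag{14}
$$

(a) Take $k=d+1$ and $l=d+2+\lfloor B_\rho d/2\rfloor$. By (14), implication (4) applies. Hence $\mu_{r_\rho}>\mu_l/2\ge\mu_{ml}$, and so $r_\rho<ml$.

(b) For fixed $\rho\ge0$, we have $B_\rho\lesssim d$. Under the first profile, $\mu_{j+i}/\mu_j\lesssim j^{-ci}$ for $j\ge2$. By (14), a sufficiently large constant $i$ gives $\gamma/\mu_k>2B_\rho$ at $k=d+1+i$. Take $l=k+1$. The same ratio bound turns $\mu_{r_\rho}>\mu_l/2$ into $r_\rho\le l+O(1)$.

Under the second profile, fix $\eta>0$ and take $k=\lceil(1+\eta)(d+1)\rceil$ and $l=k+1$. Then $\gamma/\mu_k\gtrsim d^{-1}e^{c'd^\beta}$ for some $c'>0$. Since $d\to\infty$, this eventually exceeds $2B_\rho$. It follows that $r_\rho^\beta\le l^\beta+O(1)$, so $\limsup r_\rho/d\le1+\eta$.

(c) The definition of $d$ gives $d\asymp\gamma^{-1/(2\alpha+1)}$. By (14),
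$$
\frac{k\gamma}{\mu_k}\gtrsim\Big(\frac kd\Big)^{2\alpha+1}\qquad\text{for }k>d .
$$
Thus (4) applies with $k=\lceil c''dB_\rho^{1/(2\alpha+1)}\rceil$ and $l=2k$, for a sufficiently large constant $c''$. The inequality $\mu_{r_\rho}>\mu_{2k}/2$ gives $r_\rho\lesssim k$. For $\rho=0$, substituting $B_0\le2+4d$ gives the stated exponent. ∎
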